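# WHEN DOES BFGS IDENTIFY THE U- AND V-SPACES?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lewis and Overton observed that, near a nonsmooth minimizer, the BFGS matrix separates the directions in which the objective is smooth (the U-space) from those in which it has a kink (the V-space, of dimension $d$). We determine when this happens, in a sharp quantitative sense, for the unmodified method with any Armijo–Wolfe line search. We assume that the iterates converge to a nondegenerate partly smooth minimizer of a weakly convex function with quadratic growth. The active manifold may be curved. Let $F_k$ be the error in function value, and call a run *steady* if the decrease predicted at step $k+1$ is $F_k^{1+o(1)}$.

For piecewise smooth functions whose limiting gradients are in general position, the inverse Hessian approximation is equivalent to $P_U+F_kP_V$, up to factors $F_k^{o(1)}$, if and only if the run is steady. For other partly smooth functions, one must add a spanning condition on the gradients, and this condition is also necessary. When the limiting gradients form a simplex around zero, we bound the speed of steady runs of the bisection search in terms of $d$ and the multipliers. Finally, general position cannot be dropped: for small Armijo parameters, BFGS can converge linearly to a sharp convex minimizer in $\mathbf R^n$, with positive probability, while only one eigenvalue vanishes. The main tool is an exact description of BFGS as a Kalman filter for its own search direction.

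**Key words.** BFGS, quasi-Newton, nonsmooth, partial smoothness, VU-decomposition, Kalman filter

**AMS subject classifications.** 90C30, 90C53, 65K05

## 1. Introduction.

This paper concerns what the BFGS method learns about a nonsmooth function while minimizing it. Lewis and Overton [LO08, LO13] ran the method on partly smooth functions [Lew03] and found that the spectrum of the inverse Hessian approximation $H_k$ splits in two. The number of eigenvalues tending to zero is the dimension $d$ of the V-space, and the corresponding eigenvectors span that space. In one eigenvalue optimization problem with 400 variables they counted 44 such eigenvalues, just as matrix theory predicts. They also found that the unit step stays well scaled, and that on some examples the linear rate per function evaluation is about $1-1/(2d)$.

Later theory has mostly addressed whether the iterates converge. Lewis and Zhang [LZ15], Xie and Wächter [XW17] and Guo and Lewis [GL18] treated model problems. Xie [Xie26] proves convergence on all norms and on several larger convex classes. He also constructs convex functions with failing runs that start arbitrarily near the minimizer. Chen [Che26] shows that the linear rate can be arbitrarily slow.

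Much less is known about the matrices. The splitting can be seen along particular orbits [LZ15, GL18, Che26]. Gebken [Geb25] takes spectral behavior of this kind as a *hypothesis*, and uses it to study criticality and the way the method visits the smooth pieces of the objective. We know of no general result that derives the splitting.

Suppose the iterates converge to a nondegenerate partly smooth minimizer; Assumption 3.1 makes this precise. Let $F_k$ be the error in function value and $\delta_k$ the decrease that the linear model predicts for step $k$. Our estimates involve the run through a single number,

$$\rho_k=\max\Big\{1,\ \max_{0\le j\le k}\frac{F_{j-1}}{\delta_j}\Big\}\qquad(F_{-1}=F_0). \tag{1.1}$$

Let $P_U$ and $P_V$ be the orthogonal projections onto the two spaces. If the function is piecewise smooth, with $m$ limiting gradients in general position, we prove that every such run satisfies

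$$\frac{P_U+F_kP_V}{C(k+1)\rho_k}\ \preceq\ H_k\ \preceq\ C\big((k+1)\rho_k\big)^{m+8}\,(P_U+F_kP_V), \tag{1.2}$$

with $C$ independent of $k$. Neither convexity nor a good initial matrix is needed.

The factors in (1.2) are $F_k^{o(1)}$ when the run is steady, that is, when $\delta_{k+1}=F_k^{1+o(1)}$. Conversely, no such bounds hold for a run that is not steady. The matrix phenomenon is therefore equivalent to a scalar condition, which for convex functions involves function values alone. We do not prove that randomly initialized runs converge, or that they are almost surely steady.

In Section 2 we rewrite BFGS as a Kalman filter. In Section 3 we characterize identification at general partly smooth minimizers, and in Section 4 we prove (1.2). Section 5 deduces consequences for the step size and the rate. In Section 6 we show that, without general position, identification can fail with positive probability. Section 7 states a conjecture.

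Informally, the mechanism is as follows. Apart from a rank-one term, $H_k$ is the covariance of an estimate of a vector $e$ that should satisfy $\nabla f(x_j)^Te=1$ at all iterates. Each new gradient is an exact measurement, and removes all variance in its own direction. Variance returns only along the steps. Steps have size at most of order $F_k$ in the V-space, against $\sqrt{F_k}$ in the U-space, so what is learned about the V-space is retained. In general position, the method cannot keep making steady progress without measuring all of that space.

## 2. BFGS as a Filter.

Fix $0<c_1<c_2<1$. Given points $x_k$ where $f$ is differentiable, with gradients $g_k\neq0$, write

$$s_k=x_{k+1}-x_k,\quad y_k=g_{k+1}-g_k,\quad \delta_k=-g_k^Ts_k,\quad \sigma_k=y_k^Ts_k,\quad \ell_k=\sigma_k/\delta_k .$$

A *run* is an infinite sequence of such points, together with matrices $H_k$ and steps $t_k>0$, such that $H_0\succ0$,

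$$s_k=-t_kH_kg_k,\qquad H_{k+1}=\Big(I-\frac{s_ky_k^T}{\sigma_k}\Big)H_k\Big(I-\frac{y_ks_k^T}{\sigma_k}\Big)+\frac{s_ks_k^T}{\sigma_k},$$

and the Armijo and weak Wolfe conditions hold:

$$f(x_{k+1})\le f(x_k)-c_1\delta_k,\qquad \ell_k\ge1-c_2. \tag{2.1}$$

Set $q_k=g_k^TH_kg_k$, so that $\delta_k=t_kq_k$, and $B_k=H_k^{-1}$. We use the standard facts [NW06] that $H_k\succ0$, that $H_{k+1}y_k=s_k$, and that

$$B_{k+1}=B_k-\frac{g_kg_k^T}{q_k}+\frac{y_ky_k^T}{\sigma_k},\qquad \det H_{k+1}=\frac{t_k}{\ell_k}\det H_k. \tag{2.2}$$

Only Theorems 5.2 and 6.1 depend on how the steps are found. They use the *bisection search* of [LO08, Algorithm 2.6]. This search starts from $t=1$ with the bracket $(0,\infty)$. A trial that violates the Armijo condition becomes the upper end of the bracket, and one that violates only the Wolfe condition becomes the lower end. The next trial is the midpoint, or twice the lower end if the bracket is unbounded. We write $n_k$ for the number of trials at step $k$, and $N_k=n_0+\dots+n_{k-1}$.

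Now define

$$e_k=\frac{H_kg_k}{q_k}=-\frac{s_k}{\delta_k},\qquad C_k=H_k-q_ke_ke_k^T,\qquad G_k=C_k+\sigma_ke_ke_k^T .$$

Then $g_k^Te_k=1$, $C_k\succeq0$ and $C_kg_k=0$. The matrix $G_k$ is positive definite, and multiplying out shows that

$$G_k^{-1}=B_k+\big(\sigma_k^{-1}-q_k^{-1}\big)g_kg_k^T. \tag{2.3}$$

THEOREM 2.4 (filter form). *Along any run, with $g=g_{k+1}$ and $R_k=I-s_kg^T/\sigma_k$,*

$$H_{k+1}=R_kG_kR_k^T,\qquad q_{k+1}=\frac{g^TG_kg}{\ell_k^2}, \tag{2.5}$$

$$e_{k+1}=e_k+(1-g^Te_k)\frac{G_kg}{g^TG_kg},\qquad C_{k+1}=G_k-\frac{G_kgg^TG_k}{g^TG_kg}. \tag{2.6}$$

**Proof** Let $P=I-s_ky_k^T/\sigma_k$. Since $Pe_k=0$ and $g_k^TC_k=0$, we have

$$PH_kP^T=PC_kP^T=R_kC_kR_k^T.$$

Next, $1-g^Te_k=-y_k^Te_k=\ell_k$ and $R_k=I+e_kg^T/\ell_k$. Hence $R_ke_k=e_k/\ell_k$ and $R_k^Tg=g/\ell_k$. The first identity gives $s_ks_k^T/\sigma_k=\sigma_k(R_ke_k)(R_ke_k)^T$, which proves the formula for $H_{k+1}$. The second then gives the formulas for $q_{k+1}$ and $e_{k+1}$.

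It also shows that $C_{k+1}=R_kXR_k^T$, where $X$ is the last right-hand side in (2.6). As $g^TX=0$, we have $R_kXR_k^T=X$. $\square$

Equations (2.6) are the Kalman update [Kal60] of a mean $e_k$ and a covariance $G_k$ after the exact measurement $g^Te=1$. The passage from $C_k$ to $G_k$ adds process noise along the step. Product forms of the update are classical [BGG73], and quasi-Newton methods have been interpreted as Gaussian inference about the *Hessian* [HK13]. We have not seen this filter for the search direction before.

The consequence we need is that $C_{k+1}\preceq G_k$, and hence

$$G_k\ \preceq\ C_j+\sum_{i=j}^k\frac{\sigma_i}{\delta_i^2}\,s_is_i^T\qquad(0\le j\le k). \tag{2.7}$$

The products of oblique projections that appear when the usual update is iterated are absent from this bound.

## 3. Analysis for Partly Smooth Functions.

### 3.1. Nomenclature.

Translate so that the minimizer is $0$ and $f(0)=0$.

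Assumption 3.1. There are an orthogonal decomposition $\mathbf R^n=U\oplus V$, with $d=\dim V\ge1$, and a constant $L$ such that, for $x$ near $0$,

$$L^{-1}\big(\|P_Ux\|^2+\|P_Vx\|\big)\le f(x)\le L\big(\|P_Ux\|^2+\|P_Vx\|\big),$$

and, if $f$ is differentiable at $x$,

$$L^{-1}\le\|\nabla f(x)\|\le L,\qquad \|P_U\nabla f(x)\|\le L\sqrt{f(x)}.$$

Recall that $f$ is *weakly convex* if $f+\frac\gamma2\|\cdot\|^2$ is convex for some $\gamma$. Such a function is *partly smooth* at $0$ relative to a $C^2$ manifold $\mathcal M$ if three conditions hold [Lew03]: $f|_{\mathcal M}$ is $C^2$ near $0$, the subdifferential $\partial f$ is continuous along $\mathcal M$, and the subspace parallel to $\partial f(0)$ is the normal space to $\mathcal M$ at $0$. The tangent and normal spaces are then the U- and V-spaces. The next result collects facts that are familiar from the theory of active manifolds [HL04].

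PROPOSITION 3.2. *Let $f$ be finite and weakly convex near $0$, and partly smooth there relative to a manifold of positive codimension. Suppose that $0\in\operatorname{ri}\partial f(0)$ and that $f(x)\ge c\|x\|^2$ near $0$, with $c>0$. Then Assumption 3.1 holds for the U- and V-spaces.*

**Proof** Weak convexity makes $f$ Lipschitz near $0$. Write $x=\tilde x+v$ with $\tilde x\in\mathcal M$ and $v\in V$. Both $\|P_V\tilde x\|$ and $f(\tilde x)$ are $O(\|P_Ux\|^2)$, which gives the upper bound on $f$.

The set $\partial f(0)$ contains a ball in $V$ around $0$, of radius $2r$ say. So $f(x)\ge2r\|P_Vx\|-\frac\gamma2\|x\|^2$. Together with quadratic growth, this gives the lower bound on $f$.

Let $g=\nabla f(x)$. For $h\in U$ with $\|h\|^2=f(x)$, the two bounds give

$$g^Th\le f(x+h)-f(x)+\tfrac\gamma2\|h\|^2=O(f(x)).$$

This is the estimate for $P_Ug$.

Finally, if $x$ is near $0$, continuity of $\partial f$ along $\mathcal M$ provides, for each unit $z\in V$, some $\tilde g\in\partial f(\tilde x)$ with $\tilde g^Tz\ge r$. Thus $f$ is not differentiable at $\tilde x$, so $v\ne0$. Taking $z=v/\|v\|$ and using $(g-\tilde g)^Tv\ge-\gamma\|v\|^2$, we obtain $\|g\|\ge r-\gamma\|v\|$. $\square$

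Until the end of Section 5, we suppose that Assumption 3.1 holds and consider a run with $x_k\to0$. Let $F_k=f(x_k)$. After discarding finitely many steps, the assumed bounds hold at every iterate and $F_0<1$. The notation $X\lesssim Y$, for numbers or symmetric matrices, means $X\le CY$ with $C$ independent of the iteration indices. With $\rho_k$ as in (1.1), put

$$\chi_k=(k+1)\rho_k,\qquad D_k=P_U+\frac{P_V}{F_k},\qquad M_k=I+\sum_{j=0}^k\frac{g_jg_j^T}{F_j}.$$

DEFINITION 3.3. The run

- is *steady* if $\delta_{k+1}=F_k^{1+o(1)}$;
- *explores* if $M_k\succeq F_k^{o(1)}D_k$;
- *identifies* the U- and V-spaces if $F_k^{\epsilon_k}D_k\preceq B_k\preceq F_k^{-\epsilon_k}D_k$ for some $\epsilon_k\to0$.

For convex $f$ we have $c_1\delta_k\le F_k-F_{k+1}\le\delta_k$, so steadiness is a property of the function values. It then holds, for example, if $F_k\to0$ R-linearly and eventually $k^{-p}\le F_{k+1}/F_k\le1-k^{-p}$ for some $p$. Exploration says that the recent gradients span $V$, in a quantitative sense.

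Identification gives the picture reported in [LO08]. By monotonicity of eigenvalues, $d$ eigenvalues of $H_k$ are $F_k^{1+o(1)}$ and the other $n-d$ are $F_k^{o(1)}$. A unit vector $z$ in the eigenspace of the second group satisfies

$$F_k^{\epsilon_k-1}\|P_Vz\|^2\le z^TB_kz\le F_k^{-\epsilon_k}.$$

The two eigenspaces are therefore within an angle $F_k^{1/2-o(1)}$ of $V$ and $U$.

### 3.2. Comparison with the gradients.

Assumption 3.1 gives $\|P_Us_i\|\lesssim\sqrt{F_i}$ and $\|P_Vs_i\|\lesssim F_i$. Hence

$$\|s_i\|^2,\ \delta_i,\ \sigma_i\lesssim F_i,\qquad (g_j^Ts_i)^2\lesssim F_jF_i\quad(j\le i), \tag{3.4}$$

$$s_k^TD_ks_k,\quad g_k^TD_k^{-1}g_k,\quad g_{k+1}^TD_k^{-1}g_{k+1}\ \lesssim\ F_k. \tag{3.5}$$

By (1.1), (2.1) and (3.4),

$$F_i/\delta_i,\quad F_i/\sigma_i,\quad F_{i-1}/F_i\ \lesssim\ \rho_k\qquad(i\le k). \tag{3.6}$$

THEOREM 3.7 (comparison). *Under Assumption 3.1, every run converging to $0$ has the following properties.*

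(i) *$B_k\lesssim\rho_kM_k\lesssim\chi_kD_k$.*

(ii) *$\chi_k^{-2}M_k\lesssim G_k^{-1}\lesssim\rho_kM_k$.*

(iii) *If $D_k\preceq\kappa_kM_k$, then $D_{k+1}\lesssim\kappa_k\chi_{k+1}^5B_{k+1}$.*

**Proof** By (2.2), $B_k\preceq B_0+\sum_{j<k}y_jy_j^T/\sigma_j$. Also $y_jy_j^T\preceq2g_jg_j^T+2g_{j+1}g_{j+1}^T$. So (3.6) gives $B_k\lesssim\rho_kM_k$, and (2.3) gives the same bound for $G_k^{-1}$. Since $(g_j^Tz)^2\lesssim F_j\|P_Uz\|^2+\|P_Vz\|^2$, we have $M_k\lesssim(k+1)D_k$. This proves (i) and half of (ii).

Now use (2.7), (3.4), (3.6) and $C_jg_j=0$. For $j\le k$ they give

$$\operatorname{tr}G_k\lesssim1+\sum_{i=0}^k\frac{F_i^2}{\delta_i^2}\lesssim(k+1)\rho_k^2,\qquad
\frac{g_j^TG_kg_j}{F_j}\lesssim\sum_{i=j}^k\frac{F_i^2}{\delta_i^2}\lesssim(k+1)\rho_k^2. \tag{3.8}$$

Adding these bounds, $\operatorname{tr}(G_kM_k)\lesssim\chi_k^2$. Hence $G_k\lesssim\chi_k^2M_k^{-1}$, completing (ii).

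Under the hypothesis of (iii), $G_k\lesssim\kappa_k\chi_k^2D_k^{-1}$. By (3.5), the operator norm of $R_k$ for the norm $(z^TD_kz)^{1/2}$ is $\lesssim1+F_k/\sigma_k\lesssim\rho_k$. So (2.5) gives $H_{k+1}\lesssim\kappa_k\chi_k^4D_k^{-1}$. Finally, $D_k^{-1}\lesssim\rho_{k+1}D_{k+1}^{-1}$ by (3.6). $\square$

Thus, up to a rank-one change and powers of $\chi_k$, the Hessian approximation is the weighted Gram matrix $M_k$ of the past gradients.

THEOREM 3.9 (characterization). *Under Assumption 3.1, a run converging to $0$ identifies the U- and V-spaces if and only if it is steady and explores.*

**Proof** Suppose the run is steady. For each $\eta>0$ and all large $j\le k$ we have $F_{j-1}/\delta_j\le F_{j-1}^{-\eta}\le F_k^{-\eta}$. So $\rho_k=F_k^{o(1)}$. The Armijo condition gives $F_{j+1}\le(1-c_1/\rho_k)F_j$ for $j<k$, and therefore $k\le c_1^{-1}\rho_k\log(F_0/F_k)$. Hence

$$\chi_k=F_k^{o(1)}\quad\text{on every steady run.} \tag{3.10}$$

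By parts (i) and (iii) of Theorem 3.7, a steady run identifies if and only if it explores. It remains to show that a run which identifies is steady.

We first claim that $F_k=F_{k+1}^{1+o(1)}$. It suffices to consider indices with $F_{k+1}\le\epsilon F_k$, for a fixed small $\epsilon$. Assumption 3.1 gives $x_k^TD_kx_k\gtrsim F_k$ and $x_{k+1}^TD_kx_{k+1}\lesssim F_{k+1}$. So at these indices $s_k^TD_{k+1}s_k\ge s_k^TD_ks_k\gtrsim F_k$, and

$$\sigma_k=s_k^TB_{k+1}s_k\ge F_{k+1}^{o(1)}F_k .$$

By (2.2),

$$F_{k+1}^{-1+o(1)}=\|B_{k+1}\|\le\|B_k\|+\frac{\|y_k\|^2}{\sigma_k}\le\frac{F_{k+1}^{o(1)}}{F_k},$$

which proves the claim.

Both $H_k$ and $H_{k+1}$ are now equivalent to $D_k^{-1}$ up to factors $F_k^{o(1)}$. As $\|g_k\|\ge L^{-1}$ and $D_k^{-1}\succeq F_kI$, (3.5) gives $q_k=F_k^{1+o(1)}$. The Cauchy–Schwarz inequality and (3.5) give

$$(1-c_2)^2q_k\le\ell_k^2q_k=\frac{(y_k^TH_kg_k)^2}{q_k}\le y_k^TH_ky_k\le F_k^{1+o(1)}.$$

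Hence $\ell_k=F_k^{o(1)}$ and $\sigma_k=y_k^TH_{k+1}y_k=F_k^{1+o(1)}$. So $\delta_k=\sigma_k/\ell_k=F_k^{1+o(1)}$. Together with the claim, this is steadiness. $\square$

Steadiness alone already prevents false identification. By (3.10) and Theorem 3.7(i), $u^TB_ku\le F_k^{o(1)}$ for all unit $u\in U$. So for any fixed $\eta>0$, eventually at most $d$ eigenvalues of $H_k$ lie below $F_k^\eta$, and their eigenvectors approach $V$.

## 4. Piecewise Smooth Functions.

We say that $f$ is *piecewise smooth at $0$, with limiting gradients $A$*, if $A\subset V$ is finite and

$$\operatorname{dist}(\nabla f(x),A)=O(\|x\|)$$

at the points of differentiability. Under Assumption 3.1, this covers finite maxima of $C^2$ functions, and therefore also smooth functions with $\ell_1$ penalties.

The set $A$ is *in general position* if every subset whose affine hull contains $0$ spans $V$. This is a generic condition. Indeed, subtracting $c^Tx$ from $f$, with $c\in V$, replaces $A$ by $A-c$. The new set is in general position unless $c$ lies in one of finitely many proper affine subspaces of $V$.

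The condition always holds in the *simplicial case*. Here $A=\{a_0,\dots,a_d\}$ is affinely independent and

$$\sum_i\mu_ia_i=0,\qquad\sum_i\mu_i=1,\qquad\mu=\min_i\mu_i>0 .$$

This is the usual nondegeneracy condition for a finite maximum. The nonsmooth Rosenbrock function of [LO08] is an example.

Let $m=|A|$, and choose $\bar g_k\in A$ with $\|g_k-\bar g_k\|\lesssim\sqrt{F_k}$. Let $j(k)$ be the largest $j\in\{0,\dots,k\}$ such that $0\in\operatorname{aff}\{\bar g_j,\dots,\bar g_k\}$, and put $j(k)=-1$ if there is none.

The next proof tests $B_k$ on a vector along which several pieces have equal slopes. Such vectors are also central in [Xie26].

LEMMA 4.1. *If $f$ is piecewise smooth at $0$, then $F_{j(k)}\lesssim\chi_k^{m+3}F_k$.*

**Proof** We may suppose that $k$ is large. Write $j=j(k)$. If $j\ge k-m$, the bound follows from (3.6).

Otherwise, the affine hull of $\bar g_{j+1},\dots,\bar g_k$ misses $0$. So there is a vector $w$ with $\bar g_r^Tw=1$ for $j<r\le k$, and we can take $w$ from a fixed finite list, indexed by the subsets of $A$.

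Among the indices $k-m,\dots,k$ there are two, $l<i$, with $\bar g_l=\bar g_i$. Then $\|g_i-g_l\|^2\lesssim F_l$. By (2.5), (3.8) and (3.6),

$$q_i\lesssim g_i^TG_{i-1}g_i\lesssim g_l^TG_{i-1}g_l+F_l\operatorname{tr}G_{i-1}\lesssim\chi_k^2F_l\lesssim\chi_k^{m+2}F_k .$$

On the other hand, $(y_r^Tw)^2\lesssim1$ for $r\le j$, and $(y_r^Tw)^2\lesssim F_r$ for $j<r<k$. By (2.2) and (3.6),

$$w^TB_iw\le w^TB_0w+\sum_{r<i}\frac{(y_r^Tw)^2}{\sigma_r}\lesssim\frac{\chi_k}{F_j}.$$

Since $g_i^Tw\ge\frac12$ for large $k$, we conclude that

$$\tfrac14\le q_i\,w^TB_iw\lesssim\chi_k^{m+3}F_k/F_j. \qquad\square$$

THEOREM 4.2 (identification). *Let Assumption 3.1 hold, and let $f$ be piecewise smooth at $0$, with $m$ limiting gradients in general position. Then every run converging to $0$ satisfies*

$$\chi_k^{-(m+8)}D_k\ \lesssim\ B_k\ \lesssim\ \chi_kD_k .$$

*The run identifies the U- and V-spaces if and only if it is steady.*

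**Proof** Let $j=j(k)$. If $j\ge0$, then $\bar g_j,\dots,\bar g_k$ span $V$. As $A$ has finitely many subsets, every $z$ satisfies

$$\|P_Vz\|^2\lesssim\max_{j\le r\le k}(\bar g_r^Tz)^2\lesssim\max_{j\le r\le k}(g_r^Tz)^2+F_j\|z\|^2\lesssim F_j\,z^TM_kz .$$

If $j=-1$, the resulting inequality is trivial. Lemma 4.1 now gives $D_k\lesssim\chi_k^{m+3}M_k$, and Theorem 3.7 gives the two bounds. The last assertion follows from (3.10) and Theorem 3.9. $\square$

In the simplicial case, a steady run also produces its own evidence of approximate stationarity.

COROLLARY 4.3. *In the simplicial case, a steady run converging to $0$ has $F_{j(k)}=F_k^{1+o(1)}$, and for large $k$ the convex hull of $g_{j(k)},\dots,g_k$ contains a vector of norm at most $F_k^{1/2+o(1)}$.*

**Proof** The first assertion follows from Lemma 4.1 and (3.10). In particular, $j(k)\ge0$ eventually. No proper subset of $A$ has $0$ in its affine hull, so every $a_i$ occurs among $\bar g_{j(k)},\dots,\bar g_k$. Combine the corresponding gradients with the weights $\mu_i$. $\square$

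## 5. Step Sizes and Rates.

The first result addresses the scaling of the unit step, and shows how $d$ enters the rate.

PROPOSITION 5.1. *If a run identifies the U- and V-spaces, then*

$$t_k=F_k^{o(1)}\qquad\text{and}\qquad\prod_{j<k}\frac{t_j}{\ell_j}=F_k^{d+o(1)} .$$

**Proof** The proof of Theorem 3.9 shows that $\delta_k$ and $q_k$ are both $F_k^{1+o(1)}$, and $t_k$ is their ratio. By (2.2), the product equals $\det H_k/\det H_0$. $\square$

For instance, if the product decreases on average by a factor $e^{-c}$ per trial, then the rate per trial is $e^{-c/d}$, whatever the dimension of $U$. In the simplicial case we can bound the speed with no assumption on the product.

THEOREM 5.2 (speed limit). *Let Assumption 3.1 hold, in the simplicial case, and put $K=3/((1-c_2)\mu^2)$. Every steady run that uses the bisection search and converges to $0$ satisfies*

$$\liminf_{k\to\infty}F_k^{1/N_k}\ \ge\ (1+K)^{-2/d}\ \ge\ 1-\frac{2\log(1+K)}{d}.$$

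**Proof** For each $i$, let $w_i\in V$ solve $a_l^Tw_i=1$ for all $l\ne i$. Then $a_i^Tw_i=1-1/\mu_i$. Write $\bar g_k=a_{i_k}$, and set

$$S_i(k)=1+\sum\big\{\sigma_j^{-1}:\ j<k,\ i\in\{i_j,i_{j+1}\}\big\}.$$

The number $(\bar g_{j+1}-\bar g_j)^Tw_i$ is at most $1/\mu$ in absolute value, and it vanishes unless $i\in\{i_j,i_{j+1}\}$. It differs from $y_j^Tw_i$ by $O(\sqrt{F_j})$. So (2.2) and (3.6) give

$$w_i^TB_kw_i\le2\mu^{-2}S_i(k)+O(\chi_k).$$

By Theorem 4.2 the left side is $F_k^{-1+o(1)}$, so by (3.10) the last term is negligible. In particular, $S_i(k)\ge F_k^{-1+o(1)}$ for every $i$.

For $i\ne i_k$ we have $g_k^Tw_i=1+o(1)$, and $(g_k^Tw_i)^2\le q_k\,w_i^TB_kw_i$. Hence, for large $k$, we have $q_k^{-1}\le3\mu^{-2}T_k$, where $T_k$ is the second smallest of $S_0(k),\dots,S_d(k)$. Each trial is at least half the previous one, so $t_k\ge2^{1-n_k}$. Therefore

$$\sigma_k^{-1}\le K2^{n_k-1}T_k .$$

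Let $\Pi_k$ be the product of the $d$ largest of the $S_i(k)$. It is also the largest product of $d$ of the numbers $\max\{S_i(k),T_k\}$. At step $k$, at most two of the $S_i$ increase, each by $\sigma_k^{-1}$. So for large $k$,

$$\Pi_{k+1}\le(1+K2^{n_k-1})^2\,\Pi_k\le(1+K)^{2n_k}\Pi_k .$$

Thus $F_k^{-d+o(1)}\le\Pi_k\lesssim(1+K)^{2N_k}$. $\square$

When the multipliers are of comparable size, the bound is $1-O(d^{-1}\log d)$. Up to the logarithm, this has the form of the empirical law in [LO08]. It only limits the speed, and does not assert linear convergence.

## 6. A Hidden Kink.

One might hope that random initialization makes general position unnecessary. It does not. For $n\ge2$, consider

$$f(v,w)=\max\{|v|,\|w\|_\infty\}+\tfrac12\|w\|^2,\qquad(v,w)\in\mathbf R\times\mathbf R^{n-1}.$$

This function is convex, coercive and semi-algebraic. It satisfies the hypotheses of Proposition 3.2 with $\mathcal M=\{0\}$, so $V=\mathbf R^n$. Its limiting gradients are the coordinate vectors and their negatives, which are not in general position.

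THEOREM 6.1. *Let $0<c_1\le\frac1{12}$ and $c_1<c_2<1$. For a set of pairs $(x_0,H_0)$ of positive Lebesgue measure, BFGS with the bisection search generates a steady run for $f$ that converges to $0$, with $F_k=O(2^{-N_{k+1}/3})$, while $H_k$ converges to a matrix of rank $n-1$.*

Thus one eigenvalue vanishes instead of $n$, and the rate does not deteriorate with $d$.

**Proof** On the open cone $\Omega=\{\|w\|<|v|\}$, the function $f$ equals $\phi=|v|+\frac12\|w\|^2$. We run the method on $\phi$, and show that with positive probability every trial point lies in $\Omega$.

*Step 1: constants.* The steps will belong to the alphabet

$$\mathcal T=\{2^{-j},\ 3\cdot2^{-j-2}:\ j\ge0\}.$$

Call the letter $1$ and the letters $3\cdot2^{-j-2}$ *marked*. Since $\sum_{j\ge2}2^{-3j/4}<0.88$, we can choose $\lambda\in(0,1)$ with

$$\vartheta=\sum_{t\text{ unmarked}}(t/2)^{3/4}+\lambda\sum_{t\text{ marked}}(t/2)^{3/4}<1 .$$

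Define $\beta>0$ and $\gamma<\frac12$ by $\lambda^{-2\beta}=2^{1/4}$ and $2\gamma=2^{-2/\beta}$. Choose $\Gamma>0$ with $6\lambda^{2\Gamma-1}/(1-\vartheta)\le\frac1{16}$.

For a word $t_0\cdots t_{k-1}$, let $\pi_k=\prod_{j<k}(t_j/2)$, and let $\nu_k$ be the number of letters equal to $1$. Call the word *good* if

$$\nu_j\ge\beta\log_2(1/\pi_j)-\Gamma\qquad\text{for all }j\le k.$$

Write

$$H_k=\begin{bmatrix}h_k&b_k^T\\ b_k&I+E_k\end{bmatrix},\qquad z_k=\|w_k\|+\frac{\|b_k\|}{\gamma}.$$

Let $\zeta>0$ be sufficiently small in terms of $c_1$, $c_2$ and $\gamma$. Fix $(w_0,H_0)$ in the open set where

$$|h_0-1|<\tfrac1{10},\qquad \|E_0\|<\gamma^2/2,\qquad z_0<\zeta(2\gamma)^\Gamma.$$

Let $v_0$ range over $J=(\frac12,\frac34)$. We ignore the countably many values of $v_0$ for which a trial considered below lands on $v=0$.

*Step 2: one iteration.* Let $\bar h_k$ be the absolute value of the first component of $H_kg_k$, and put $\theta_k=|v_k|/\bar h_k$. We show by induction that, as long as the steps form a good word,

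$$\pi_k/2\le h_k\le2\pi_k,\qquad\|E_k\|\le\gamma^2,\qquad z_k\le\zeta\pi_k^2,\qquad\theta_k<1. \tag{6.2}$$

These bounds hold for $k=0$. Assume them at step $k$ and drop the index. Then $z^2/h=O(\zeta^2\pi^3)$. With $\varepsilon=\operatorname{sgn}v$, the search direction is

$$p=(-\varepsilon\bar h,\ p_w),\qquad p_w=-\varepsilon b-(I+E)w,\qquad\|p_w\|\le2z .$$

Both $\bar h$ and $q$ equal $h+O(z^2)$. In particular, $\pi/3\le\bar h\le3\pi$. For $0<\tau\le1$,

$$\phi(x+\tau p)-\phi(x)=\bar h\,(|\theta-\tau|-\theta)+O(\tau z^2),$$

where the error does not depend on $|v|$. The slope at $\tau$ is $\bar h\operatorname{sgn}(\tau-\theta)+O(z^2)$. So the Wolfe condition holds exactly when $\theta<\tau$. Apart from the case of equality, the Armijo condition holds exactly when $\theta>\omega\tau$, for a number

$$\omega=\tfrac12(1+c_1)+O(\zeta^2)$$

that may depend on $\tau$ but not on $|v|$.

Choose $j\ge0$ with $\frac12<2^j\theta<1$. The search halves until it tries $2^{-j}$, and accepts this step if $2^j\theta>\omega$. Otherwise it tries $2^{-j-1}$, which violates only the Wolfe condition, and then accepts $3\cdot2^{-j-2}$. In both cases the accepted step $t$ lies in $\mathcal T$, the sign of $v$ changes, and

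$$t/2<\theta<t,\qquad n_k\le3\log_2(2/t). \tag{6.3}$$

Now $y=(-2\varepsilon,tp_w)$ and $\sigma\ge th$. Also $y^THy=O(h)$, and the $w$-component of $Hy$ is $O(z)$. The update formula therefore gives $E_+-E=O(z^2/h)$. The secant equation gives

$$b_+=\tfrac12\varepsilon tE_+p_w,\qquad h_+=\tfrac12t(\bar h+\varepsilon b_+^Tp_w)=\tfrac12th\,\big(1+O(z^2/h)\big).$$

Since $\sum_k\zeta^2\pi_k^3\le2\zeta^2$, the accumulated errors are small, and the first two bounds in (6.2) persist.

Next, $\|w_+\|\le(1-t+\gamma t)z$ and $\|b_+\|/\gamma\le\gamma tz$. So $z$ never increases, and a unit step multiplies it by at most $2\gamma$. If the extended word is good, then

$$z_{k+1}\le z_0(2\gamma)^{\nu_{k+1}}\le\zeta\pi_{k+1}^2.$$

In that case we also have

$$\theta_+=(2-2\theta/t)\big(1+O(\zeta^2)\big)\le1-c_1+O(\zeta^2)<1,$$

which completes the induction.

If $t=3\cdot2^{-j-2}$, the same formula gives $\theta_+\ge\frac13(2-4c_1)-O(\zeta^2)$. This exceeds the next threshold $\omega$, because $c_1<\frac1{11}$. Such a step is therefore followed by a unit step.

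*Step 3: most words stay good.* Given a good word of length $k$, the quantities $w_k$, $H_k$ and $v_k-v_0$ do not depend on $v_0$. So the values of $v_0$ that produce this word form an interval, which we call a *cylinder*. On it, $\theta_k$ is an affine function of $v_0$, with slope $\pm1/\bar h_k$.

Consider a word of length $k$ that occurs and first fails to be good at its last letter. By (6.3), the values of $v_0$ that produce it have measure at most $t_{k-1}\bar h_{k-1}\le6\pi_k$. By the end of Step 2, its number $\nu'$ of marked letters satisfies

$$\nu'\le2\nu_k+1<2\beta\log_2(1/\pi_k)-2\Gamma+1.$$

Hence $\pi_k\le\lambda^{2\Gamma-1}\lambda^{\nu'}\pi_k^{3/4}$. The sum of $\lambda^{\nu'}\pi_k^{3/4}$ over all words of length $k$ is $\vartheta^k$. By the choice of $\Gamma$, the word stays good forever unless $v_0$ lies in a set of measure at most $\frac1{16}$.

*Step 4: most runs stay in $\Omega$.* Let $Z_k$ be the sum of $\pi_k$ over the nonempty cylinders of good words of length $k$. We claim that $Z_k$ is bounded.

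Within a cylinder, each letter $t$ is selected by an interval $I_t$ of values of $\theta_k$, of length at least $c_1t/4$. The range of $\theta_k$ meets at most two of these intervals without containing them. Those two contribute at most $(\frac12+\frac38)\pi_k$ to $Z_{k+1}$. Every other subcylinder has length at least $c_1\pi_{k+1}/6$, and the subcylinders are disjoint. Hence

$$Z_{k+1}\le\tfrac78Z_k+6/c_1,$$

so $Z_k\le Z$ for a constant $Z$ depending only on $c_1$.

It follows that, for any measurable set $S$, the values of $v_0$ in these cylinders with $\theta_k\in S$ have measure at most $3Z|S|$.

Every trial step $\tau$ lies in $\mathcal T$. The trial point has $|v|=\bar h_k|\theta_k-\tau|$ and $\|w\|\le3\zeta\pi_k^2$. It is therefore in $\Omega$ unless $\theta_k$ is within $9\zeta2^{-k}$ of $\mathcal T$. The $\epsilon$-neighborhood of $\mathcal T$ has measure $O(\sqrt\epsilon)$. Summing over $k$, we lose a further set of measure $O(\sqrt\zeta)$, which is at most $\frac1{16}$ for small $\zeta$. For the remaining $v_0\in J$, of measure at least $\frac18$, the runs for $\phi$ and $f$ coincide.

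*Step 5: conclusion.* On these runs, (6.2) and (6.3) show that $F_k$ and $\delta_k$ both lie between constant multiples of $\pi_{k+1}$, and that $\pi_{k+1}\le2^{-N_{k+1}/3}$.

By Step 4 and the Borel–Cantelli lemma, almost every such run has $t_k>\theta_k\ge k^{-2}$ for all large $k$. The ratio $\delta_{k+1}/F_k$ is comparable to $t_{k+1}$, and $F_k=O(2^{-k})$, so the run is steady.

Finally, $h_k\to0$, $b_k\to0$, and $E_k$ converges to a matrix of norm at most $\frac14$. So $H_k$ converges to a matrix of rank $n-1$. Fubini's theorem completes the proof. $\square$

## 7. A Conjecture.

For convergent runs on nondegenerate piecewise smooth functions in general position, we have shown that steady progress is equivalent to identification. It also implies a well scaled unit step and, in the simplicial case, a limit on the speed in terms of $d$. We have not determined how often runs are steady.

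A second question concerns subdifferentials that are not polytopes, such as those in eigenvalue optimization. Theorem 3.9 applies there, but exploration must be verified separately. It can fail for special initial data: on the Euclidean norm, the iterates never leave an invariant subspace of $H_0$ that contains $x_0$. Section 6 shows that it can also fail for special functions. We expect that genericity of both suffices.

Conjecture 7.1. *Let $f:\mathbf R^n\to\mathbf R$ be weakly convex and semi-algebraic. For almost every $c\in\mathbf R^n$ and almost every $(x_0,H_0)$, the following holds. If BFGS with the bisection search, applied to $f(x)-c^Tx$, generates a steady run converging to a nonsmooth local minimizer, then the run identifies the U- and V-spaces.*
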